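\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,framed}
\usepackage[margin=1in]{geometry}

\makeatletter
\renewcommand{\section}{\@startsection{section}{1}{0pt}{-12pt}{5pt}{\large\bf}}
\renewcommand{\subsection}{\@startsection{subsection}{2}{0pt}{-12pt}{-5pt}{\normalsize\bf}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}

\title{Learning mixtures of structured distributions\\ with optimal samples and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

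\begin{document}
\maketitle

\begin{abstract}
Chan, Diakonikolas, Servedio and Sun showed that a mixture of $k$ distributions over $[n]$, each close to a histogram with $t$ bins, can be learned efficiently from $O(s/\eps^3)$ samples, where $s=kt$. Later algorithms use the optimal $O(s/\eps^2)$ samples and have approximation factor $2+\alpha$ for any fixed $\alpha>0$, but they store their sample. We obtain the same guarantees in one pass with memory polylogarithmic in $1/\eps$, and we determine the tradeoff between samples and memory up to constant factors. For $n\ge s/\eps$ the results are as follows.
\begin{itemize}
\item {\bf Algorithm:} Factor $2+\alpha$ is achievable with $O(s/\eps^2)$ samples, nearly linear time, and $O(s\log(n/s)+s\log^2(1/\eps))$ bits of memory.
\item {\bf Lower bound:} Every one-pass learner with $O(s/\eps^2)$ samples needs this much memory, even when the target is exactly a histogram.
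\item {\bf Tradeoff:} Learning with $S$ bits becomes possible at $S=\Theta(s\log(n/(s\eps)))$. From there on, the sample complexity is $\Theta\big(s/\eps^2+s^2\log^2(1/\eps)/(S\eps^2)\big)$.
\end{itemize}
We also give matching bounds for $s\le n<s/\eps$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
In density estimation, a learner sees independent draws from an unknown distribution $p$ over $[n]=\{1,\dots,n\}$ and must approximate $p$ in total variation distance. Call a distribution \emph{$(\eta,t)$-flat} if, for some partition of $[n]$ into at most $t$ intervals, averaging it over each interval moves it by at most $\eta$ in this distance. The main theorem of Chan, Diakonikolas, Servedio and Sun \cite[Theorem~1.1]{CDSS13} says that $k$-mixtures of $(\eps,t)$-flat distributions can be learned to accuracy $O(\eps)$ with $O(kt/\eps^3)$ samples, in time nearly linear in the size of the sample. It covers mixtures of log-concave, monotone hazard rate (MHR) and unimodal distributions.

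The sample size has since been lowered to the optimal $O(kt/\eps^2)$ \cite{CDSS14a,CDSS14b,ADLS17}. The error has been lowered to $(2+\alpha)\eta+\eps$ for any fixed $\alpha>0$ \cite{HJOR22}. These algorithms work on a stored sample of $kt/\eps^2$ or more points, although the answer can be described by $O(kt)$ numbers. Even a summary of the sample by $kt/\eps$ intervals of small mass, as in \cite{CDSS13}, has size polynomial in $1/\eps$. At the other extreme, Guha and McGregor \cite{GM07} learn in one pass with space nearly linear in the number of pieces, but with roughly the square of the optimal number of samples.

How much memory does a sample-optimal learner need? We answer this up to a constant factor. The answer is close to the size of the output, but in general it is not within a constant factor of it.

\subsection{A general algorithm and a matching lower bound.}
Put
\[
s=\min\{kt,n\},\qquad \Lambda=\log\big(2\min\{n/s,\,1/\eps\}\big).
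\]

\begin{theorem}\label{thm:intro-alg}
Fix $\alpha>0$. There is a one-pass algorithm that, with probability at least $9/10$, learns any $k$-mixture of $(\eta,t)$-flat distributions over $[n]$ to accuracy $(2+\alpha)\eta+\eps$. It uses $O(s/\eps^2)$ samples, $\tilde O(s\log(n)/\eps^2)$ bit operations, and
\[
O\big(s\log(n/s)+s\Lambda\log(1/\eps)\big)
\]
bits of memory. It is not given $\eta$, and it outputs a histogram with $O(s)$ bins.
\end{theorem}

This is one point on a tradeoff curve. Let $m^*(S)$ be the least number of samples with which a one-pass algorithm with $S$ bits of memory can learn every $s$-bin histogram over $[n]$ to accuracy $\eps$ with probability $9/10$.

\begin{theorem}\label{thm:intro-tradeoff}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all $5\le s\le n$ and $0<\eps\le\eps_0$. If $S\le cs\log(n/(s\eps))$ then $m^*(S)=\infty$. If $S\ge Cs\log(n/(s\eps))$ then
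\[
m^*(S)=\Theta\left(\frac{s}{\eps^2}+\frac{s^2\Lambda\log(1/\eps)}{S\eps^2}\right).
\]
The upper bound is attained in nearly linear time, with the accuracy guarantee of Theorem~\ref{thm:intro-alg}. The lower bounds allow unlimited computation.
\end{theorem}

Every histogram with at most $k(t-2)$ bins is a $k$-mixture of $(0,t)$-flat distributions: give each component at most $t-2$ consecutive bins. So for $t\ge3$ and $s\ge15$, both the sample size and the memory in Theorem~\ref{thm:intro-alg} are optimal up to constants. When $n/s=\eps^{-\Theta(1)}$, a sample-optimal learner needs $\Theta(\log(1/\eps))$ times as much memory as it takes to write down an answer.

\smallskip\noindent{\bf Techniques.}
The algorithm of \cite{CDSS13} cuts the domain into intervals of small $p$-mass. We keep a hypothesis $h$ and cut the domain only where $p$ and $h$ disagree. If $h$ has error $\gamma$, only $O(s)$ disjoint intervals can each carry discrepancy $\Omega(\gamma/s)$, and correcting these halves the error. There are $s/\gamma$ places to look for them. However, an interval of small mass can be tested with few samples, so $s$ counters can scan all intervals of a given mass within $O(s/\gamma^2)$ samples. There are effectively $\Lambda$ scales of mass, and a counter takes $O(\log(1/\eps))$ bits.

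The lower bound shows that these two logarithms must multiply. We hide Haar wavelets at random locations and scales. Their orthogonality gives the factor $\Lambda$, and a decomposition of the stream into time scales gives the factor $\log(1/\eps)$.

\subsection{Applications of the general approach.}
Theorem~\ref{thm:intro-alg} applies to each class treated in \cite{CDSS13}. For example, $k$-mixtures of unimodal distributions can be learned in one pass from $O(k\log(n)/\eps^3)$ samples, which is the optimal number, with $\tilde O(k\log^2(n)/\eps)$ bits of memory. Section~\ref{sec:apps} gives the statements.

\subsection{Related work.}
\noindent{\bf Unrestricted memory:}
Near-optimal sample size was obtained in polynomial time in \cite{CDSS14a} and in nearly linear time in \cite{CDSS14b}. The latter paper also shows that no learner whose sample size is independent of $n$ competes with the best histogram within a factor below $2$. Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17} obtained optimal sample size with factor $3+\alpha$, and Hao, Jain, Orlitsky and Ravindrakumar \cite{HJOR22} obtained factor $2+\alpha$. Both papers also handle piecewise polynomials, which we do not. Recent extensions concern Hellinger distance \cite{CL26} and local privacy \cite{AAS26}.

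We borrow two ideas from this line. Factor $2$ follows from finding a hypothesis that is as close to the best comparator as $p$ is \cite{BKM19}. A preliminary estimate can be improved by matching empirical masses on a finer partition \cite{HJOR22}.

\smallskip\noindent{\bf Restricted memory:}
Chang and Kannan \cite{CK06} gave multi-pass algorithms for mixtures of uniform distributions. The closest predecessor of our algorithm is the one-pass learner of Guha and McGregor \cite{GM07} for densities with $s$ linear pieces, which uses about $s^2/\eps^4$ samples and $\tilde O(s)$ space. Roy and Vasudev \cite{RV23} treat decomposable distributions with sample size polynomial in $n$. Histogram learning with limited communication is studied in \cite{DGLNOS17}.

Lebeda and T\v{e}tek \cite{LT25} scan dyadic intervals one after another to test identity in Kolmogorov distance in small space, and our search uses the same principle. Discarding most candidates after a short test is a standard device of sequential analysis; see e.g.\ \cite{MN14}.

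\smallskip\noindent{\bf Lower bounds:}
The idea of charging a memory state for what it knows at every time scale is due to Braverman, Garg and Woodruff \cite{BGW20}, who used it for the coin problem. It is developed further in \cite{BGLWWZ24,GHPS26}. Lemma~\ref{lem:scales} is a vector-valued form of this idea. Averaging over orthogonal alternatives is familiar from lower bounds for adaptive sensing \cite{ACD13}. We prove all the statements of this kind that we use.

\smallskip\noindent{\bf Paper Structure.}
Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:main} gives the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:apps} the applications. Appendix~\ref{ap:impl} counts bits and bit operations.

\section{Preliminaries and notation}\label{sec:prelims}

Logarithms written $\log$ are to base $2$, and $0<\eps\le1/4$. The notation $\tilde O$ hides factors polylogarithmic in $s$, $1/\eps$ and $\log n$. For $f:[n]\to\mathbb R$ and $A\subseteq[n]$, put $f(A)=\sum_{x\in A}f(x)$. For nonnegative functions $f,g$, not necessarily of mass one, define the metric
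\[
\dtv(f,g)=\max_{A}|f(A)-g(A)|=\max\Big\{\sum_x(f(x)-g(x))_+,\ \sum_x(g(x)-f(x))_+\Big\}.
\]
We have $\|f-g\|_1\le2\dtv(f,g)$, with equality for distributions.

An \emph{$s$-histogram} is a function that is constant on each part of a partition of $[n]$ into at most $s$ intervals, called its \emph{bins}. Let $\opt_s(p)$ be the minimum of $\dtv(p,q)$ over $s$-histogram distributions $q$. We write $\ph$ for the empirical distribution of the samples read in the current step of an algorithm. Only the required counts are stored, never $\ph$ itself.

\smallskip\noindent{\bf One-pass algorithms.}
An algorithm with $m$ samples and $S$ bits passes through states $M_0,\dots,M_m\in\{0,1\}^S$. The state $M_i$ is computed from $M_{i-1}$ and the $i$-th sample, and the output distribution is computed from $M_m$. In the lower bounds, these maps are arbitrary and may depend on $i$ and on a free random tape. In the upper bounds, the algorithm is deterministic given its samples, and all of its work space is charged.

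\subsection{Basic Tools.}
Let $\ph$ be formed from $m$ samples, and let $A$ be a fixed set. Bernstein's inequality states that
\[
\Pr[|\ph(A)-p(A)|\ge x]\le2\exp\big(-mx^2/(2p(A)+2x/3)\big).
\]
For $0\le x\le1$, the Chernoff bounds state that $\Pr[\ph(A)\ge(1+x)\mu]\le e^{-x^2m\mu/3}$ if $p(A)\le\mu$, and $\Pr[\ph(A)\le(1-x)\mu]\le e^{-x^2m\mu/2}$ if $p(A)\ge\mu$. For a fixed partition $\cP$, Cauchy--Schwarz and the bounded differences inequality \cite{DL01} give
\begin{equation}\label{eq:cells}
\Pr\Big[\sum_{C\in\cP}|\ph(C)-p(C)|>\sqrt{|\cP|/m}+x\Big]\le e^{-mx^2/2}.
\end{equation}

\section{Learning mixtures of flat distributions in one pass}\label{sec:main}

We first locate the errors of a given hypothesis, then correct them, and finally iterate. Fix $\alpha\in(0,1]$, and let $\kappa$ be the largest power of two not exceeding $\alpha/20000$. Hidden constants in this section may depend on $\alpha$. Fix also an integer $1\le w\le\Lambda$. The algorithm runs $ws$ tests at a time, and $w$ selects the point on the tradeoff curve.

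\subsection{First scenario: locating the errors of a known hypothesis.}
A \emph{hypothesis} is a nonnegative $3s$-histogram $h$ of total mass at most $9$, given together with its bins. We are given a hypothesis $h$ and a power of two $\gamma\in(\eps/2,4]$, which serves as a guessed upper bound on $\|p-h\|_1$. Put
\[
\theta=\kappa^3\gamma/s,\qquad \mu_j=2^j\theta,\qquad L=\min\{j:\mu_j\ge1/s\}.
\]
Then $\theta<1/s$, $\mu_L<2/s$ and $2^L=O(1/\gamma)$.

The \emph{discrepancy} of an interval $I$ is $|p(I)-h(I)|$. We call $I$ \emph{quiet} if its discrepancy is at most $\theta$, and \emph{heavy} if it is at least $4\theta$. A \emph{dyadic interval} is an interval $[a+i\lambda,a+(i+1)\lambda-1]$ contained in a bin $[a,b]$ of $h$, where $i\ge0$ is an integer and $\lambda\in\{1,2,4,\dots\}$. The parts of an interval partition are called \emph{cells}. A partition \emph{buries} $I$ if $I$ is contained in a cell with at least two points. We want a partition with $O(s)$ cells that is unlikely to bury any given heavy dyadic interval.

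The intervals that we test are called \emph{candidates}.
\begin{itemize}
\item For $1\le j\le L$, the candidates of \emph{class $j$} are the dyadic intervals with $\mu_j/2<h(I)\le\mu_j$.
\item For each bin on which $h$ has value $y\le\theta$, let $\lambda$ be the largest power of two with $\lambda y\le\theta$, or $\lambda=\infty$ if $y=0$. Cut the bin from the left into intervals of length $\lambda$, the last possibly shorter. These are the candidates of \emph{class $0$}.
\end{itemize}
Candidates of one class are disjoint, and any two candidates are nested or disjoint. A candidate of class $0$ contains no other candidate. Every dyadic interval with $h(I)\le\theta$ lies in a candidate of class $0$.

\begin{observation}\label{obs:count}
The number $N_j$ of candidates of class $j$ is at most $\min\{n,21/\mu_j\}$, and
\[
W:=\sum_j2^jN_j=O(s\Lambda/\gamma).
\]
If $\|p-h\|_1\le\gamma$, the number of candidates that are not quiet is at most an explicit $N^*=O(s\Lambda)$.
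\end{observation}

\begin{proof}
Every candidate of class $j$ has $h$-mass above $\mu_j/2$, except for at most $3s\le3/\theta$ candidates of class $0$. This bounds $N_j$. Hence $\theta W\le\sum_j\min\{n\mu_j,21\}$. This sum is $O(L+1)$, and it is also $O(\log(2n/s))$ because $n\mu_L<2n/s$.

If $\|p-h\|_1\le\gamma$, a disjoint family of non-quiet intervals has at most $\gamma/\theta=s/\kappa^3$ members. Counting by classes gives at most $(L+1)s/\kappa^3$ non-quiet candidates. Counting dyadic intervals by their length gives at most $3s+\sum_{i\ge0}\min\{s/\kappa^3,n/2^i\}=O(s\log(2n/s))$.
\end{proof}

Let $\beta\in(0,1/2]$ be a failure probability, and put $T=\lceil9\ln(16/\beta)/\theta\rceil$.

\begin{framed}
\noindent Subroutine \textsc{Test}$(I)$:

\noindent{\bf Input:} a candidate $I$ of class $j$
\begin{enumerate}
\item For stages $i=0,\dots,L-j$: read the next $2^{j+i}T$ samples. The stage \emph{passes} if $|\ph(I)-h(I)|\ge2\theta$. If it does not pass, stop.
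\item If all stages passed, \emph{flag} $I$.
\end{enumerate}
\end{framed}

A test reads fewer than $2^{L+1}T$ samples.

\begin{observation}\label{obs:test}
If $I$ is quiet, stage $i$ passes with probability at most $\beta8^{-i-1}$. If $I$ has discrepancy at least $3\theta$, it is flagged with probability at least $1-\beta/7$.
\end{observation}

\begin{proof}
If $p(I)\le4\mu_j$, Bernstein's inequality bounds the probability that $|\ph(I)-p(I)|\ge\theta$ in stage $i$ by
\[
2e^{-2^iT\theta/9}\le2(\beta/16)^{i+1}\le\beta8^{-i-1}.
\]
This covers quiet intervals and intervals with $p(I)\le h(I)-3\theta$. If $p(I)\ge h(I)+3\theta$, the probability that $\ph(I)<h(I)+2\theta$ is largest when $p(I)=h(I)+3\theta\le4\mu_j$, so the same bound applies. Summing over $i$ gives the second claim.
\end{proof}

Put $D=\kappa^{-3}+28$, $R=\lceil\log(4/\beta)\rceil$ and $T'=\lceil8\ln(8R/\beta)/\theta\rceil$. Step~2 below finds spikes of $p$ that are narrower than any candidate.

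\begin{framed}
\noindent Algorithm \textsc{Find-Decomposition}$(h,\gamma,\beta)$:

\noindent{\bf Input:} a stream of samples from $p$; hypothesis $h$; error guess $\gamma$; failure probability $\beta$
\begin{enumerate}
\item Test all candidates, ordered by class and then from left to right. Run $ws$ tests in parallel on the common stream, starting the next test as soon as one ends. Maintain the family $\cM$ of inclusion-minimal intervals among those flagged so far. Abort if ever $|\cM|>Ds$, or if tests remain after
\[
T\big((9W+2^{L+1}N^*)/(ws)+2^{L+1}\big)
\]
samples.
\item Let $U$ be the union of the flagged candidates of class $0$, all of which belong to $\cM$. Let $\cQ$ be the partition of $U$ into these candidates. Repeat $R$ times:
\begin{enumerate}
\item Read $\lceil1/\theta\rceil$ samples. Refine $\cQ$ so that the first $32Ds$ samples landing in $U$ (all of them, if there are fewer) become singleton cells.
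\item Read $T'$ samples and count them in each cell of $\cQ$. Abort if $\ph(U)>3Ds\theta$.
\item In each flagged candidate of class $0$, scan the cells from left to right. Append a cell to the current group if the $\ph$-mass of the group stays at most $2\theta$, and otherwise start a new group. Merge each group into one cell.
\end{enumerate}
\item Cut each bin of $h$ greedily from the left into longest possible intervals that are singletons or have $h$-mass at most $\mu_L$. Refine this partition by the cells of $\cQ$ and by the singletons $\{\min I\}$ for $I\in\cM$. Return the resulting partition $\cP$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:find}
\textsc{Find-Decomposition} reads
\[
O\left(\frac{s\Lambda\log(1/\beta)}{w\gamma^2}+\frac{s\log^2(1/\beta)}{\gamma}\right)
\]
samples, and has the following properties for every distribution $p$.
\begin{enumerate}
\item[(a)] Any partition it returns has $O(s)$ cells, each contained in a bin of $h$.
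\item[(b)] If $\|p-h\|_1\le\gamma$, it aborts with probability at most $\beta$.
\item[(c)] For each fixed heavy dyadic interval $I$, the probability that it returns a partition burying $I$ is at most $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sample bound follows from the limit in Step~1 and Observation~\ref{obs:count}.

(a) In Step~2(c), two consecutive groups in the same candidate have total $\ph$-mass above $2\theta$. So after this step $|\cQ|\le Ds+\ph(U)/\theta\le4Ds$. In the greedy partition of Step~3, every interval other than the last in its bin has $h$-mass above $\mu_L/2\ge1/(2s)$. Since also $|\cM|\le Ds$, the claim follows.

For (b) and (c), imagine that Step~1 runs to completion without aborting. The actual run agrees with this one until it aborts. Each test starts at a time determined by earlier samples, so the samples it reads are independent draws from $p$, and Observation~\ref{obs:test} applies to it. We will not need independence between different tests.

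(b) Since $N_j\le21s2^{L-j}$, the expected number of flagged quiet candidates is at most
\[
\sum_j21s2^{L-j}\cdot\beta8^{-(L-j)-1}\le3.5\beta s.
\]
By Markov's inequality this number exceeds $28s$ with probability at most $\beta/8$. The members of $\cM$ are disjoint, so at most $s/\kappa^3$ of them are not quiet. Outside the exceptional event, therefore, $|\cM|\le Ds$ at all times.

The stages numbered $0$ have total length $WT$. The later stages of a quiet candidate of class $j$ have expected total length at most $\sum_{i\ge1}2^{j+i}T\beta8^{-i}\le\beta2^jT$. So, except with probability $\beta/8$, the later stages of all quiet candidates have total length at most $8WT$. In that case all the tests together have length at most $(9W+2^{L+1}N^*)T$. Until the last test starts, $ws$ tests are always running, and every test ends within $2^{L+1}T$ further samples. Thus the limit in Step~1 is met.

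Finally, if Step~1 does not abort, then $p(U)\le h(U)+\gamma\le2Ds\theta$. By the Chernoff bound, each execution of Step~2(b) aborts with probability at most $e^{-T'\theta/6}\le\beta/(8R)$. The three failure probabilities sum to less than $\beta$.

(c) If $h(I)>\mu_L$, Step~3 ensures that $I$ is not buried.

If $\theta<h(I)\le\mu_L$, then $I$ is a candidate and is flagged except with probability $\beta/7$. When it is flagged, it contains a member of $\cM$. It then contains a singleton cell of $\cP$, so it is not buried.

Suppose that $h(I)\le\theta$. As $I$ is heavy, $p(I)\ge4\theta$. The candidate of class $0$ containing $I$ has discrepancy at least $3\theta$, so it is flagged except with probability $\beta/7$. Condition on an outcome of Step~1 in which it is flagged and there is no abort. If $p(U)>4Ds\theta$, the first execution of Step~2(b) aborts except with probability $e^{-T'\theta/8}\le\beta/8$.

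Assume instead that $p(U)\le4Ds\theta$. In Step~2(a), the expected number of samples in $U$ is at most $8Ds$, so there are more than $32Ds$ with probability at most $1/4$. No sample lands in $I$ with probability at most $e^{-4}$. Hence each execution creates a singleton cell inside $I$ with probability at least $1/2$, and some execution does so except with probability $2^{-R}\le\beta/4$. Also, $\ph(I)>2\theta$ in every execution of Step~2(b), except with probability $Re^{-T'\theta/2}\le\beta/8$.

On the latter event, no cell formed by merging two or more cells contains $I$. So once $I$ stops being buried by $\cQ$, it is never buried again, and Step~3 only adds cuts. In every case the total failure probability is below $\beta$.
\end{proof}

\subsection{Second scenario: improving a known hypothesis.}
We now re-estimate the mass of each cell. Spreading a large correction uniformly over a cell could damage the approximation factor, so we make large corrections only on singletons.

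\begin{framed}
\noindent Algorithm \textsc{Refine}$(h,\gamma,\delta)$:

\noindent{\bf Input:} a stream of samples from $p$; hypothesis $h$; error guess $\gamma$; failure probability $\delta$
\begin{enumerate}
\item Let $\cP=\textsc{Find-Decomposition}(h,\gamma,\kappa\delta/3)$. Abort if it aborts.
\item Read $m'=O((s+\log(1/\delta))/\gamma^2)$ samples and count them in each cell. Abort if $\sum_{C\in\cP}|\ph(C)-h(C)|>2\gamma$.
\item Call $C\in\cP$ \emph{frozen} if $|C|\ge2$ and $|\ph(C)-h(C)|>\kappa\gamma/s$.
\item Return the function $g$ that is constant on each cell and has the following masses. If $C$ is frozen, $g(C)$ is $h(C)$ rounded down to a multiple of $1/m'$. Otherwise $g(C)=\ph(C)$.
\end{enumerate}
\end{framed}

Using (\ref{eq:cells}), we choose $m'\ge s$ so that $|\cP|/m'\le\kappa\gamma$ and so that, except with probability $\delta/3$,
\begin{equation}\label{eq:good}
\sum_{C\in\cP}|\ph(C)-p(C)|\le\kappa\gamma.
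\end{equation}
Any returned $g$ is nonnegative and has mass at most $1+2\gamma\le9$.

\begin{theorem}\label{thm:refine}
Let $p$ be any distribution and $q$ any $s$-histogram distribution. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] If $\|p-h\|_1\le\gamma$, then \textsc{Refine} does not abort.
\item[(b)] If \textsc{Refine} returns $g$, then $\dtv(g,q)\le\dtv(p,q)+5\kappa\|h-q\|_1+19\kappa\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=h-q$. A \emph{segment} is a nonempty intersection of a bin of $h$ with a bin of $q$. On a segment $J$, the function $r$ has a constant value $r_J$. If $r_J\ne0$, let $\lambda_J$ be the least element of $\{1,2,4,\dots\}$ with $\lambda_J|r_J|\ge\theta/\kappa$. Call the dyadic intervals of length $\lambda_J$ contained in $J$ \emph{tiles}. The tiles are disjoint and do not depend on the samples.

Consider the sum of $|r(I)|$ over heavy tiles buried by $\cP$, taken to be zero if no partition is returned. By Theorem~\ref{thm:find}(c) and Markov's inequality, it is at most $\kappa\|r\|_1$ except with probability $\delta/3$. Assume this bound, and assume (\ref{eq:good}) if Step~2 is reached. If $\|p-h\|_1\le\gamma$, assume also that Step~1 does not abort. These assumptions fail with total probability at most $\delta$. They imply (a), since the sum in Step~2 is then at most $\gamma+\kappa\gamma$.

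For (b), let $g^\circ$ be $g$ without the rounding, so that $\|g-g^\circ\|_1\le\kappa\gamma$. Fix a sign $\sigma\in\{-1,1\}$ and write $F_A(f)=\sum_{x\in A}(\sigma f(x))_+$. Call a cell \emph{special} if it is frozen or if $q$ is not constant on it. Special cells have at least two points. On any other cell $C$, the function $g^\circ-q$ is constant, so
\begin{equation}\label{eq:ordinary}
F_C(g^\circ-q)=\big(\sigma(\ph(C)-q(C))\big)_+\le F_C(p-q)+|\ph(C)-p(C)|.
\end{equation}

Let $A$ be the union of the special cells. On frozen cells $g^\circ=h$. There are fewer than $s$ other special cells, and on each of them $g^\circ$ and $h$ differ by at most $\kappa\gamma/s$ in $\ell_1$ norm. Thus
\begin{equation}\label{eq:special}
F_A(g^\circ-q)\le F_A(r)+\kappa\gamma.
\end{equation}

Since Step~2 did not abort, at most $2s/\kappa$ cells are frozen. Every cell lies in one bin of $h$. Hence there are at most $2s/\kappa+2s\le4s/\kappa$ nonempty intersections $C\cap J$ of a special cell with a segment. If $r_J\neq0$, the tiles contained in $C\cap J$ cover all but at most $2(\lambda_J-1)$ of its points. By minimality of $\lambda_J$, the uncovered points have $|r|$-mass at most $4\theta/\kappa$. Over all the intersections this amounts to at most $16s\theta/\kappa^2=16\kappa\gamma$.

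A heavy tile contained in a special cell is buried, so such tiles have total $|r|$-mass at most $\kappa\|r\|_1$. A tile $I$ that is not heavy satisfies
\[
F_I(r)=(\sigma r(I))_+\le F_I(p-q)+4\theta\le F_I(p-q)+4\kappa|r(I)|.
\]
Adding these contributions gives $F_A(r)\le F_A(p-q)+5\kappa\|r\|_1+16\kappa\gamma$. Together with (\ref{eq:good}), (\ref{eq:ordinary}), (\ref{eq:special}) and the rounding error, this yields
\[
F_{[n]}(g-q)\le F_{[n]}(p-q)+5\kappa\|r\|_1+19\kappa\gamma.
\]
Taking the maximum over $\sigma$ proves (b).
\end{proof}

\subsection{Main result (third scenario): learning with no initial hypothesis.}
To iterate, we must bring the number of bins back to $3s$. For an interval $I$, put $\err(I)=\sum_{x\in I}\big|g(x)-g(I)/|I|\big|$. A \emph{run} is a union of consecutive cells of $g$. For a run $I$, let $I^+$ be $I$ together with the next cell.

\begin{framed}
\noindent Subroutine \textsc{Compress}$(g,\gamma)$:

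\noindent{\bf Input:} a histogram $g$ with its cells; error guess $\gamma$
\begin{enumerate}
\item Put $\tau=\gamma/(24s)$. Starting at the first unused cell, find a run $I$ with $\err(I)\le\tau$ such that either $I$ ends at $n$ or $\err(I^+)>\tau$. Repeat until $[n]$ is covered.
\item Abort if there are more than $3s$ runs. Otherwise return $g$ averaged over each run.
\end{enumerate}
\end{framed}

A single cell has $\err=0$. To find a run, double the number of cells until the test $\err\le\tau$ fails or the cells are exhausted. If it fails, bisect while keeping a passing lower end and a failing upper end. This does not require $\err$ to be monotone.

\begin{lemma}\label{lem:compress}
If \textsc{Compress} returns $h'$, then $h'$ has the same mass as $g$ and $\|h'-g\|_1\le\gamma/8$. If $\|g-q\|_1\le\gamma/96$ for some $s$-histogram $q$, it does not abort.
\end{lemma}

\begin{proof}
The first claim holds because $3s\tau=\gamma/8$. For the second, each point lies in at most two of the intervals $I^+$. So $q$ is nonconstant on at most $2(s-1)$ of them. On each of the others, $\tau<\err(I^+)\le2\sum_{x\in I^+}|g(x)-q(x)|$, so there are at most $4\|g-q\|_1/\tau\le s$ of those. Including the last run, the total is at most $3s$.
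\end{proof}

\begin{framed}
\noindent Algorithm \textsc{Learn-In-One-Pass}$(s,\eps,\delta)$:

\noindent{\bf Input:} a stream of samples from $p$; number of bins $s$; accuracy $\eps$; failure probability $\delta$
\begin{enumerate}
\item Let $h_0$ be uniform. Put $\gamma_j=2^{2-j}$, $j^*=\min\{j:\gamma_j\le\eps\}$ and $\delta_j=\delta2^{j-j^*-1}$.
\item For $j=0,\dots,j^*$, let $g_j=\textsc{Refine}(h_j,\gamma_j,\delta_j)$ and then $h_{j+1}=\textsc{Compress}(g_j,\gamma_j)$. Leave the loop at the first abort.
\item Output the last $g_j$ obtained, normalized to mass one. If there is none, or if it is zero, output the uniform distribution.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:main}
Let $1\le s\le n$ and $2^{-1/\eps}\le\delta\le1/10$, and let $1\le w\le\Lambda$ be an integer. For every distribution $p$ over $[n]$, with probability at least $1-\delta$, \textsc{Learn-In-One-Pass} outputs an $O(s)$-histogram distribution $\tilde g$ with
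\[
\dtv(\tilde g,p)\le(2+\alpha)\opt_s(p)+\eps.
\]
It always uses at most
\[
m=O\left(\frac{s\Lambda\log(1/\delta)}{w\eps^2}\right)\text{ samples},\qquad
O\big(s\log(n/s)+ws\log(1/\eps)\big)\text{ bits of memory},
\]
and $\tilde O(m\log n)$ bit operations.
\end{theorem}

\begin{proof}
Let $q$ attain $\opt=\opt_s(p)$, and put $e_j=\|h_j-q\|_1$. Apply Theorem~\ref{thm:refine} to each call, conditionally on the past. Since $\sum_j\delta_j<\delta$, we may assume its conclusions for every call.

We claim that $e_j\le4\opt+\gamma_j/2$ whenever $h_j$ is defined. This holds for $j=0$ because $e_0\le2$. If it holds for $j$ and $g_j$ is returned, then
\begin{equation}\label{eq:step}
\dtv(g_j,q)\le(1+20\kappa)\opt+22\kappa\gamma_j,
\qquad\text{so}\qquad
\|g_j-q\|_1\le4\opt+\gamma_j/192.
\end{equation}
If $h_{j+1}$ is returned, Lemma~\ref{lem:compress} gives $e_{j+1}\le4\opt+\gamma_j/192+\gamma_j/8\le4\opt+\gamma_{j+1}/2$. This proves the claim.

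The first call to \textsc{Refine} does not abort, because $\|p-h_0\|_1\le\gamma_0$. Let $g_j$ be the last function that \textsc{Refine} returns. There are three cases.
\begin{itemize}
\item If $j=j^*$, then $\gamma_j\le\eps$.
\item If \textsc{Compress} aborts in round $j$, then $\gamma_j/96<4\opt+\gamma_j/192$, so $\gamma_j<768\opt$.
\item If \textsc{Refine} aborts in round $j+1$, then $\gamma_{j+1}<\|p-h_{j+1}\|_1\le6\opt+\gamma_{j+1}/2$, so $\gamma_j<24\opt$.
\end{itemize}
In all cases $\gamma_j\le768\opt+\eps$. By (\ref{eq:step}) and the triangle inequality,
\[
\dtv(g_j,p)\le(2+20\kappa+22\cdot768\kappa)\opt+22\kappa\eps\le(2+\alpha)\opt+\eps.
\]
Normalizing does not increase this error. Indeed, if $\tilde g\ge g_j$ pointwise, then $\dtv(\tilde g,p)=\sum(p-\tilde g)_+\le\sum(p-g_j)_+$. Otherwise $\tilde g\le g_j$ pointwise, and $\dtv(\tilde g,p)=\sum(\tilde g-p)_+\le\sum(g_j-p)_+$.

In round $j^*-i$ we have $\gamma_j>2^{i-1}\eps$. By Theorem~\ref{thm:find}, the total number of samples is at most
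\[
\sum_{i\ge0}O\left(\frac{s\Lambda(i+\log(1/\delta))}{w4^i\eps^2}+\frac{s(i+\log(1/\delta))^2}{2^i\eps}\right)
=O\left(\frac{s\Lambda\log(1/\delta)}{w\eps^2}\right),
\]
where we used $w\le\Lambda$ and $\log(1/\delta)\le1/\eps$. Appendix~\ref{ap:impl} proves the bounds on memory and time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-alg}]
Replace each component of the mixture by its flattening. The result is an $s$-histogram, and by convexity it is within $\eta$ of $p$. Apply Theorem~\ref{thm:main} with $w=\lfloor\Lambda\rfloor$ and $\delta=1/10$.
\end{proof}

\section{Lower bounds for one-pass learning}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $5\le s\le n$ and $\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant. Suppose a one-pass algorithm with $m$ samples and $S$ bits learns every $s$-histogram distribution over $[n]$ to accuracy $\eps$ with probability at least $9/10$. Then
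\[
\text{(a) } S=\Omega\Big(s\log\frac{n}{s\eps}\Big),\qquad
\text{(b) } m=\Omega\Big(\frac{s}{\eps^2}\Big),\qquad
\text{(c) } mS=\Omega\Big(\frac{s^2\Lambda\log(1/\eps)}{\eps^2}\Big).
\]
\end{theorem}

Part (a) is a counting argument and part (b) is well known; the main claim is (c). For each part we draw the target from a prior. We then fix the random tape so that the average success probability is still at least $9/10$. Thus the algorithm may be assumed deterministic. Symbols introduced in Section~\ref{sec:main} are reused below with new meanings.

\subsection{The hard instances.}
Put $b=\lfloor s/5\rfloor$, $\rho=40\eps$ and
\[
K^*=\big\lfloor\log\min\{n/b,\rho^{-1/4}\}\big\rfloor.
\]
For small $\eps_0$ we have $K^*\ge1$ and $K^*=\Omega(\Lambda)$. Fix an integer $1\le K\le K^*$, and put $N=b2^K\le n$. Divide $[N]$ into $b$ \emph{blocks} of length $2^K$.

Repeated halving of a block gives $2^\ell$ intervals at depth $\ell$. The intervals at depths $0,\dots,K-1$ are the \emph{nodes} of the block. For a node $v$ of depth $\ell$, let $\varphi_v$ equal $\sqrt{b2^\ell}$ on the left half of $v$, $-\sqrt{b2^\ell}$ on the right half, and zero elsewhere. Put
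\[
\xi_v=\rho\sqrt{2^\ell/b},\qquad \pi_v=2^{-\ell}/K.
\]
The weights $\pi_v$ sum to one in each block, and
\begin{equation}\label{eq:xi}
\pi_v\xi_v^2=\frac{\rho^2}{bK},\qquad
\xi_v^2\le\frac{\rho^{7/4}}{b},\qquad
|\xi_v\varphi_v|\le\rho^{3/4}\le\frac12,\qquad
\Big\|\frac{\xi_v\varphi_v}{N}\Big\|_1=\frac\rho b.
\end{equation}

Choose a random set $Z$ of nodes independently across blocks. With probability $1/2$ a block is \emph{empty}. Otherwise it contributes one node, drawn from $\pi$. The target is
\[
p_Z=\frac1N\Big(1+\sum_{v\in Z}\xi_v\varphi_v\Big)\quad\text{on }[N],
\]
and zero elsewhere. It is a distribution with at most $3b+2\le s$ bins.

Let $V(Z)$ be the set of nodes in the empty blocks. For $v\in V(Z)$, let $\tau(Z,v)$ be the total variation distance between the laws of $M_m$ under $p_Z$ and under $p_{Z\cup\{v\}}$.

\begin{lemma}\label{lem:distinguish}
For some $Z$ we have $\sum_{v\in V(Z)}\pi_v\tau(Z,v)^2\ge b/6$.
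\end{lemma}

\begin{proof}
Let $f_i(Z)$ be the probability under $p_Z$ that the output has $\ell_1$ error at least $\rho/(2b)$ on block $i$. A successful output has total $\ell_1$ error at most $2\eps$, so this happens on at most $b/10$ of its blocks. Hence $\E f_i(Z)\le1/5$ for a uniformly random block $i$.

Let $Z'$ be $Z$ with block $i$ emptied, and draw a node $v$ of block $i$ from $\pi$. The distributions $p_{Z'}$ and $p_{Z'\cup\{v\}}$ are at $\ell_1$ distance $\rho/b$ on that block. So
\[
f_i(Z')+f_i(Z'\cup\{v\})\ge1-\tau(Z',v).
\]
The left side has expectation $2\E f_i(Z)\le2/5$. Therefore $\E\,\tau(Z',v)^2\ge9/25$. Each block is empty with probability $1/2$, independently of the others, so the sum in the lemma has expectation at least $9b/50\ge b/6$.
\end{proof}

\subsection{What the memory retains about a window.}
Fix $Z$ as in Lemma~\ref{lem:distinguish}, and put $P=p_Z$. From now on the samples $X_a$ are drawn from $P$, and norms and inner products are those of $L^2(P)$. Since $P=1/N$ on the empty blocks, the functions $\varphi_v$ with $v\in V(Z)$ are orthonormal and have mean zero. Moreover, $p_{Z\cup\{v\}}=P\cdot(1+\xi_v\varphi_v)$.

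Extend the stream to the indices $-m<a\le2m$ by independent samples that the algorithm ignores. Thus $M_a=M_0$ for $a\le0$ and $M_a=M_m$ for $a\ge m$. For a set $A$ of times, define the random function
\[
G_A(x)=\sum_{a\in A}\Big(\frac{\mathbf 1[X_a=x]}{P(x)}-1\Big),\qquad x\in[N].
\]
If $\varphi$ has mean zero, then $\langle\varphi,G_A\rangle=\sum_{a\in A}\varphi(X_a)$. For integers $1\le i\le2m$ and $1\le\Delta\le m$, put
\[
Y_{i,\Delta}=\E\big[G_{(i-\Delta,i]}\ \big|\ X_{\le i-\Delta},M_i\big].
\]
This is what the state at time $i$ reveals about the counts of the last $\Delta$ samples. The next lemma shows that an algorithm that detects $v$ must retain the direction $\varphi_v$ at every short window length.

\begin{lemma}\label{lem:window}
If $v\in V(Z)$, $\Delta\le m$ and $\Delta\xi_v^2\le1$, then
\[
\tau(Z,v)^2\le\frac{4\xi_v^2}{\Delta}\sum_{i=1}^{2m}\E\langle\varphi_v,Y_{i,\Delta}\rangle^2+8m\Delta\xi_v^4.
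\]
\end{lemma}

\begin{proof}
We drop the subscript $v$. The likelihood ratio between the two laws of $M_i$ is
\[
L_i=\E\Big[\prod_{a\le i}(1+\xi\varphi(X_a))\ \Big|\ M_i\Big].
\]
Let $f(x)=1/(1+x)$ and $\Phi_i=\E f(L_i)$. For $x,y\ge0$ we have the identity
\begin{equation}\label{eq:taylor}
f(y)=f(x)+f'(x)(y-x)+\frac{(y-x)^2}{(1+x)^2(1+y)}.
\end{equation}
Since $L_0=1$ and $\E L_m=1$, this identity and Cauchy--Schwarz give
\begin{equation}\label{eq:potential}
\Phi_m-\Phi_0=\E\frac{(L_m-1)^2}{4(1+L_m)}\ge\frac{(\E|L_m-1|)^2}{8}=\frac{\tau(Z,v)^2}{2}.
\end{equation}

Put $j=i-\Delta$, $\Gamma=\prod_{j<a\le i}(1+\xi\varphi(X_a))$ and $\bar\Gamma=\E[\Gamma\mid M_j,M_i]$. The state $M_i$ is a function of $M_j$ and the samples in $(j,i]$, and those samples are independent of the earlier ones. Hence $L_i=\E[L_j\bar\Gamma\mid M_i]$ and $\E[\bar\Gamma\mid M_j]=1$. By Jensen's inequality and (\ref{eq:taylor}),
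\[
\Phi_i-\Phi_j\le\E f(L_j\bar\Gamma)-\E f(L_j)
=\E\frac{L_j^2(\bar\Gamma-1)^2}{(1+L_j)^2(1+L_j\bar\Gamma)}\le\E(\bar\Gamma-1)^2.
\]

Expand the product as $\Gamma=1+\xi\langle\varphi,G_{(j,i]}\rangle+\Gamma'$. Its monomials are orthogonal, so
\[
\E\Gamma'^2=(1+\xi^2)^\Delta-1-\Delta\xi^2\le\Delta^2\xi^4.
\]
Conditional expectation contracts second moments, and $M_j$ is a function of $X_{\le j}$. Therefore
\[
\Phi_i-\Phi_{i-\Delta}\le2\xi^2\E\langle\varphi,Y_{i,\Delta}\rangle^2+2\Delta^2\xi^4.
\]
Sum over $1\le i\le2m$. In each residue class modulo $\Delta$, the left side telescopes to $\Phi_m-\Phi_0$. Dividing by $\Delta$ and using (\ref{eq:potential}) proves the lemma.
\end{proof}

On the other hand, all window lengths draw on the same $S$ bits.

\begin{lemma}\label{lem:scales}
Let $\Delta_u=2^u\Delta_0$ for $0\le u\le U$, where $\Delta_0\ge2N$ is an integer and $\Delta_U\le m$. For every $1\le i\le 2m$,
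\[
\sum_{u=0}^U\frac{\E\|Y_{i,\Delta_u}\|^2}{\Delta_u}\le48S+\frac{192N^2}{\Delta_0}.
\]
\end{lemma}

\begin{proof}
Put $A_0=(i-\Delta_0,i]$ and $A_u=(i-\Delta_u,i-\Delta_{u-1}]$ for $u\ge1$. Let $B_u=(X_{\le i-\Delta_u},M_i)$. Measuring mutual information in nats, put
\[
I_u=I(X_{A_u};B_u)=I(X_{A_u};M_i\mid X_{\le i-\Delta_u}),\qquad
a_u=\E\big\|\E[G_{A_u}\mid B_u]\big\|^2.
\]
The two expressions for $I_u$ agree because the samples are independent. By the chain rule, $\sum_uI_u\le H(M_i)\le S$. We claim that
\begin{equation}\label{eq:au}
a_u\le4\Delta_uI_u+8N^2.
\end{equation}

Let $d=|A_u|$, so $\Delta_0\le d\le\Delta_u$. Let $Q$ be the average over $a\in A_u$ of the conditional law of $X_a$ given $B_u$, and put $y=Q/P$. Then $a_u=d^2\,\E\sum_xP(x)(y(x)-1)^2$. Independence of the $X_a$ and convexity of relative entropy give
\[
I_u\ge\sum_{a\in A_u}I(X_a;B_u)\ge d\,\E\,\mathrm{KL}(Q\|P)=d\,\E\sum_xP(x)\psi(y(x)),
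\]
where $\psi(y)=y\ln y-y+1\ge0$. For all $y\ge0$,
\[
(y-1)^2\le4\psi(y)+(y-1)^4.
\]
Indeed, the first term suffices for $y\le2$, where $\psi''\ge1/2$, and the second suffices for $y\ge2$.

The number of occurrences of $x$ in the window is binomial with mean $\mu=dP(x)\ge d/(2N)\ge1$. Its fourth central moment is at most $\mu+3\mu^2\le4\mu^2$. By conditional Jensen, $\E(y(x)-1)^4\le4/\mu^2$. Hence
\[
a_u\le4dI_u+4\sum_x1/P(x)\le4dI_u+8N^2,
\]
which proves (\ref{eq:au}).

Now $G_{(i-\Delta_u,i]}=\sum_{u'\le u}G_{A_{u'}}$, and $B_u$ is a function of $B_{u'}$ for $u'\le u$. The triangle inequality and conditional Jensen give
\[
\Big(\frac{\E\|Y_{i,\Delta_u}\|^2}{\Delta_u}\Big)^{1/2}\le\sum_{u'\le u}2^{-(u-u')/2}\Big(\frac{a_{u'}}{\Delta_{u'}}\Big)^{1/2}.
\]
By Young's convolution inequality, the sum in the lemma is at most
\[
(1-2^{-1/2})^{-2}\sum_u\frac{a_u}{\Delta_u}\le12\Big(4S+\frac{16N^2}{\Delta_0}\Big).\qedhere
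\]
\end{proof}

\subsection{Proof of the tradeoff.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) A deterministic algorithm has at most $2^S$ outputs. Draw $p$ uniformly from the simplex of distributions on $[s-1]$, all of which are $s$-histograms. In the first $s-2$ coordinates, this simplex has volume $1/(s-2)!$, while an $\ell_1$ ball of radius $2\eps$ has volume $(4\eps)^{s-2}/(s-2)!$. So $2^S(4\eps)^{s-2}\ge9/10$, and $S=\Omega(s\log(1/\eps))$.

Next take $b$ disjoint intervals of length $z=\lfloor n/b\rfloor\ge n/s$. Pick a uniformly random point in each, and let $p$ be uniform on these points. It has at most $2b+1$ bins. Two such targets within $\eps$ of the same output differ in at most $2\eps b\le b/2$ of the intervals. So one output serves at most $2^bz^{b/2}$ of the $z^b$ targets, and $S\ge(b/2)\log z-b-1$. The two bounds together give (a).

(b) Take $K=1$. By data processing, Pinsker's inequality and $\mathrm{KL}\le\chi^2$, we have $\tau(Z,v)^2\le m\xi_v^2/2=m\rho^2/(2b)$. Lemma~\ref{lem:distinguish} then gives $m\ge b/(3\rho^2)$.

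(c) Suppose first that $m>b\rho^{-5/2}/96$. Then (a) gives $mS=\Omega(s^2\eps^{-5/2})$, which suffices because $\Lambda\le\log(2/\eps)$. So assume that $m\le b\rho^{-5/2}/96$, and take $K=K^*$.

Let $\Delta\le b/\rho$ be a positive integer. The proof of (b) shows that $\Delta\le m$. By (\ref{eq:xi}), we have $\Delta\xi_v^2\le1$ and $8m\Delta\xi_v^4\le8m\rho^{5/2}/b\le1/12$. Multiply the bound of Lemma~\ref{lem:window} by $\pi_v$ and sum over $v\in V(Z)$. Using Lemma~\ref{lem:distinguish}, (\ref{eq:xi}) and Bessel's inequality, we get
\[
\frac b6\le\frac{4\rho^2}{bK}\sum_{i=1}^{2m}\frac{\E\|Y_{i,\Delta}\|^2}{\Delta}+\frac b{12},
\qquad\text{so}\qquad
\sum_{i=1}^{2m}\frac{\E\|Y_{i,\Delta}\|^2}{\Delta}\ge\frac{b^2K}{48\rho^2}.
\]

Put $\Delta_0=\lceil b\rho^{-1/2}\rceil$, and let $U$ be the largest integer with $2^U\Delta_0\le b/\rho$. Then $U=\Omega(\log(1/\eps))$. Since $N\le b\rho^{-1/4}$, we have $\Delta_0\ge2N$ and $N^2/\Delta_0\le b$. Sum the last display over $\Delta=\Delta_0,2\Delta_0,\dots,2^U\Delta_0$ and apply Lemma~\ref{lem:scales}:
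\[
(U+1)\frac{b^2K}{48\rho^2}\le2m(48S+192b).
\]
By (a) we have $b=O(S)$. Since $K=\Omega(\Lambda)$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-tradeoff}]
Theorem~\ref{thm:lower} gives the lower bounds. For the upper bound, apply Theorem~\ref{thm:main} with $\delta=1/10$ and
\[
w=\big\lfloor\min\{\Lambda,\ S/(Cs\log(1/\eps))\}\big\rfloor\ge1.
\]
The memory used is $O(S/C)$, which is at most $S$ for large $C$. The constants are absolute for $\alpha=1$, and depend on $\alpha$ if a smaller $\alpha$ is wanted.
\end{proof}

\section{Learning mixtures of unimodal, MHR and log-concave distributions}\label{sec:apps}

A distribution is \emph{unimodal} if it is non-decreasing up to some point and non-increasing afterwards. It is \emph{MHR} if $p(i)/p([i,n])$ is non-decreasing wherever it is defined. It is \emph{log-concave} if its support is an interval and $p(i)^2\ge p(i-1)p(i+1)$ throughout. By \cite[Sections~4--6]{CDSS13}, which builds on work of Birg\'e in the unimodal case, such distributions are $(\eps,t)$-flat with
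\[
t=O\Big(\frac{\log n}{\eps}\Big),\qquad t=O\Big(\frac{\log(n/\eps)}{\eps}\Big),\qquad t=O\Big(\frac{\log(1/\eps)}{\eps}\Big),
\]
respectively. Applying Theorem~\ref{thm:intro-alg} with $\alpha=1$ and rescaling $\eps$ gives the following.

\begin{corollary}
With probability $9/10$, a $k$-mixture from each class below can be learned to accuracy $\eps$ in one pass and in nearly linear time, with these resources:
\begin{center}
\begin{tabular}{lll}
Components & Samples & Bits of memory\\ \hline
unimodal & $O(k\log(n)/\eps^3)$ & $\tilde O(k\log^2(n)/\eps)$\\
MHR & $O(k\log(n/\eps)/\eps^3)$ & $\tilde O(k\log^2(n)/\eps)$\\
log-concave & $O(k\log(1/\eps)/\eps^3)$ & $\tilde O(k\log(n)/\eps)$
\end{tabular}
\end{center}
\end{corollary}

\noindent{\bf Lower bounds.}
The first two sample sizes match the bound $\Omega(k\log(n)/\eps^3)$ of \cite{CDSS13}, which holds for $k\le n^{1-\Omega(1)}$ and $\eps\ge n^{-\Omega(1)}$ even with unlimited memory. The third is not optimal, since piecewise linear hypotheses achieve $O(k/\eps^{5/2})$ samples when memory is unrestricted \cite{ADLS17}. Theorem~\ref{thm:lower} concerns the class of all histograms, and we do not claim that the memory bounds are tight for these three classes.

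\section{Conclusions and future work}

For mixtures of flat distributions, optimal sample size, nearly linear time and factor $2+\alpha$ can be achieved together with the least memory that any sample-optimal one-pass learner can use. Our bounds are tight for fixed $\alpha$ and $\delta$. We have not determined the best dependence on either parameter. It would also be interesting to find the tradeoff for piecewise polynomials, which could close the gap for log-concave mixtures.

\appendix

\section{Proof of the memory and time bounds in Theorem~\ref{thm:main}}\label{ap:impl}

We use the notation of Section~\ref{sec:main}, and put $S_0=s\log(n/s)+s\log(1/\eps)$. In every round $\log(1/\beta)=O(1/\eps)$, so every sampling step reads between $s$ and $s\cdot\mathrm{poly}(1/\eps)$ samples.

\smallskip\noindent{\bf Lists.}
With a self-delimiting binary code, an integer $x\ge0$ takes $O(\log(2+x))$ bits. By concavity, a list of at most $r$ such integers with sum at most $z$ takes $O(r\log(2+z/r))$ bits. We store sorted lists by their gaps. A partition with $O(s)$ cells, together with a sample count for each cell, therefore takes $O(S_0)$ bits.

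This covers $\cP$ and $\cQ$; the latter has $O(s)$ cells also after Step~2(a). It covers $g_j$ and $h_{j+1}$ too, since their masses are multiples of $1/m'$ with sum at most $9$. Only a constant number of these objects are kept at any time. Lists are read from left to right and are updated by writing a new copy. The output is such a list of cells with integer weights.

\smallskip\noindent{\bf Tests.}
There are at most $42/\theta=O(s/\eps)$ candidates. We name a candidate by its index in the testing order, and do not store its endpoints. The running tests, the newly flagged candidates and $\cM$ are sorted lists of $O(ws)$ indices, so they take $O(ws\log(1/\eps))$ bits. For any one class, a joint sweep over such a list and the bins of $h$ recovers the endpoints and $h$-masses of its candidates one at a time.

All tests and stages begin and end at multiples of $T$. A running test stores its age in units of $T$, which is at most $2^{L+1}=O(1/\eps)$. It also stores the count for its current stage. We cap this count at
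\[
\lceil2^{j+i}T(h(I)+2\theta)\rceil\le3\cdot4^LT\theta+1=O(\eps^{-3}),
\]
because a stage that reaches the cap passes in any case. So each test needs $O(\log(1/\eps))$ further bits.

At each multiple of $T$ we decide the stages that have ended, start new tests, and update $\cM$. For the update, we merge in the newly flagged candidates and make one sweep for each pair of classes, marking for deletion every interval that properly contains another.

\smallskip\noindent{\bf Samples.}
We buffer up to $\lceil s/\log(2s)\rceil$ samples. The buffer takes
\[
O\big(s\log(2n)/\log(2s)\big)=O(s+s\log(n/s))
\]
bits. It is processed when it is full, at the end of a sampling step, and at multiples of $T$ during the tests. To process it, we sort it in place and sweep it against the current partition, or against the running tests of each class. In Step~2(a) of \textsc{Find-Decomposition} we also record arrival positions within the buffer, at a cost of $O(s)$ bits, to identify the first $32Ds$ samples in $U$. Since $T\ge s$ and every step reads at least $s$ samples, $O(m\log(2s)/s)$ buffers are processed in all.

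\smallskip\noindent{\bf Totals.}
All comparisons are made exactly by clearing denominators, using a constant number of integers of $O(\log(n/\eps))=O(S_0)$ bits. Each multiplication or division has a factor, divisor or quotient of $O(\log(s/\eps))$ bits, so schoolbook arithmetic performs it in $\tilde O(\log n)$ bit operations.

Since $w$ and $L$ are $O(\log(1/\eps))$, processing one buffer and the updates that follow it costs $\tilde O(s\log n)$ bit operations. The same bound covers the construction of $\cP$ and $g$ in one round. In \textsc{Compress}, finding a run of $r$ cells takes $O(\log(2r))$ evaluations of $\err$, each on at most $2r$ cells, so one call also costs $\tilde O(s\log n)$. The total time is $\tilde O(m\log n)$, and the total memory is $O(S_0+ws\log(1/\eps))$, as claimed. \qed

\end{document}
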